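\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\SOMP}{\textsf{Sampled OMP}}
\allowdisplaybreaks

\title{Tight bounds on the price of\\ selecting a dictionary from the data}
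\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for dictionary selection compare the output with the best subset of the candidate atoms.
We compare it with the best \emph{learned} dictionary, when the candidates are the data points themselves.
Suppose that the data are $s$-sparse in an unknown dictionary of $k$ atoms, with bounded coefficients.
We prove that the best selected dictionary with sparsity $cs$ captures a $\Theta(\min\{1,\log^2(2c)/s\})$ fraction of the variance in the worst case, whether it has $k$ atoms or any fixed multiple of $k$.
Hence selection competes with learning exactly at sparsity $2^{\Theta(\sqrt s)}$, although polynomial-time learning algorithms need only $O(s^2)$.
The lower bound holds for noiseless data and a highly incoherent dictionary.
The upper bound is attained by random sampling and extends to arbitrary data: $O(k/\eps)$ sampled points match a learned dictionary up to an $\eps$ fraction of the variance, with a sparsity independent of $k$, the dimension, and the number of data points.
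\end{abstract}

\section{Introduction}
A sparse representation is only as good as its dictionary, and there are two main ways to obtain a dictionary from data.
\emph{Dictionary learning}~\cite{AEB06} optimizes over arbitrary vectors, which is intractable in general~\cite{Til15}.
\emph{Dictionary selection}, due to Krause and Cevher~\cite{KC10}, picks the atoms from a finite ground set.
Fujii and Soma~\cite{FS18} gave a fast greedy algorithm for selection, proved an approximation ratio without any generative model, and found in experiments that its output is comparable to learned dictionaries.
Their ratio, like the earlier ones, is relative to the best subset of the ground set.
It does not tell us how much was lost by restricting the atoms in the first place.

We determine this loss for the ground set that is always available, namely the data points.
This is the ground set of media summarization~\cite{CYL12,ESV12}, and dictionaries of randomly chosen data points are known to work well in practice~\cite{CN11}.

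The problem is formalized as follows.
Let $Y\in\R^{d\times T}$ have nonzero columns $y_1,\dots,y_T$.
For $Z\subseteq[T]$, let $f_t(Z)$ be the squared length of the orthogonal projection of $y_t$ onto the span of $\{y_\tau:\tau\in Z\}$.
Dictionary selection with the $\ell^2$-utility asks for a set $X\subseteq[T]$ of size at most $k'$ that maximizes
\[
    h_{s'}(X)=\sum_{t=1}^T\ \max_{Z_t\subseteq X\colon\abs{Z_t}\le s'} f_t(Z_t).
\]
Dictionary learning asks for $A\in\R^{d\times k}$ with unit columns and $W\in\R^{k\times T}$ with at most $s$ nonzero entries per column that maximize
\[
    u(A,W)=\norm{Y}_F^2-\norm{Y-AW}_F^2 .
\]
We call any such pair with $W\neq0$, optimal or not, a \emph{$(k,s)$-reference}.
How large must $k'$ and $s'$ be for selection to compete with a reference?
If sparsity is ignored, this is column subset selection, and $k/\eps$ points suffice up to an additive error $\eps\norm{Y}_F^2$~\cite{FKV04}.
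However, every data point then uses all the selected atoms.
The main challenge is to keep the representation sparse when $k$ is much larger than $s$.

\subsection{Our contribution}
We say that $Y$ is \emph{$(k,s)$-sparse} if $Y=AW$ for a $(k,s)$-reference with $\norm{W}_F\le\norm{Y}_F$.
For example, this norm bound holds whenever $A$ is orthonormal.
The worst-case ratio of selection to learning is
\[
    \rho_C(s,c)=\inf_{k,\,Y}\ \max_{\abs{X}\le Ck}\ \frac{h_{cs}(X)}{\norm{Y}_F^2},
\]
where $Y$ ranges over $(k,s)$-sparse matrices of all sizes.
Our main result determines this ratio.

\begin{theorem}\label{thm:main}
For all positive integers $s$, $c$, and $C$,
\[
    \rho_C(s,c)=\Theta\left(\min\left\{1,\frac{\log^2(2c)}{s}\right\}\right),
\]
where the implied constants are absolute.
\end{theorem}

At the original sparsity, selection loses a factor of $\Theta(s)$.
No fixed multiple of the number of atoms changes this order, and a polynomial increase in sparsity gains only a factor of $\Theta(\log^2 s)$.
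A constant ratio requires sparsity $2^{\Theta(\sqrt s)}$, and that sparsity is sufficient however large $k$ is.
In contrast, the learning algorithm of Bhaskara and Tai~\cite{BT19} captures almost all the variance of our hard instances with $O(ks^2)$ atoms and sparsity $O(s^2)$.
Thus polynomial-time learning can be exponentially sparser than selection by exhaustive search.
Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{Resources for matching a $(k,s)$-reference up to $\eps\norm{Y}_F^2$ when $\norm{W}_F^2\le\Lambda\norm{Y}_F^2$ and $\Lambda\ge1$. The first row does not need this norm bound, and the second needs it for each column. The last row is for $\Lambda=1$ and $\eps=1/2$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Atoms & Number of atoms & Sparsity\\
\midrule
Column sampling~\cite{FKV04} & data points & $O(k/\eps)$ & $O(k/\eps)$\\
\textsf{DictApprox}~\cite{BT19} & learned & $O(ks^2\Lambda^3/\eps^5)$ & $O(s^2\Lambda^2/\eps^4)$\\
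\textbf{this paper}, upper bound & data points & $O(k/\eps)$ & $2^{O(\sqrt{s\Lambda/\eps})}$\\
\textbf{this paper}, lower bound & data points & $Ck$ for any $C$ & $2^{\Omega(\sqrt s)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Agnostic guarantee}
The optimal order is attained by a simple method, which we call \SOMP.
It samples data points with probability proportional to their squared length and encodes by orthogonal matching pursuit (OMP).
Both steps are standard, and our contribution is the analysis.
It applies to arbitrary data and assumes only a norm bound on the coefficients of the reference.
The result is a sparse version of the theorem of Frieze, Kannan, and Vempala~\cite{FKV04}, with the same optimal order $k/\eps$ of atoms.

\paragraph{Overlap of coefficients}
We also identify what makes selection expensive.
The hard instances are generated by dictionaries whose conditioning is almost perfect.
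The relevant quantity is instead the largest eigenvalue $\omega\in[1,s]$ of the uncentered correlation matrix of the coefficients, which we call the \emph{overlap}.
For fixed $\omega$, the sparsity needed for a constant ratio is polynomial in $s$, and the optimal exponent grows as $\Theta(\sqrt\omega)$.
Uncorrelated coefficients have $\omega=1$, so selection has only polynomial overhead in that case.

\subsection{Related work}
Approximation ratios for dictionary selection were obtained from coherence by Krause and Cevher~\cite{KC10}, from the submodularity ratio by Das and Kempe~\cite{DK11}, and from restricted concavity and smoothness by Fujii and Soma~\cite{FS18}.
Blum, Har-Peled, and Raichel~\cite{BHR16} selected data points for sparse convex combinations.
In all these works the benchmark is itself a selection.
Bhaskara and Tai~\cite{BT19} compete with an arbitrary dictionary, but their atoms are residuals produced by a long sequence of adaptive steps.
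Hazan and Ma~\cite{HM16} compete with it through an encoding that is not a dictionary.
Column subset selection~\cite{FKV04,DV06,GS12} compares selected points with an arbitrary subspace, without a sparsity constraint.
We are not aware of an earlier bound for selected atoms that has $O(k)$ atoms and a sparsity independent of $k$ and $d$, or of an earlier superpolynomial lower bound.

Our proofs borrow several tools.
The sampling estimator is from~\cite{FKV04}, the bound for OMP is from Barron et al.~\cite{BCDD08}, and the polynomial filter is a classical one from iterative regularization~\cite{Bra87}.
The square root in the lower bound comes from Markov's inequality, as in approximate inclusion--exclusion~\cite{LN90} and the approximate degree of OR~\cite{NS94}.
To rule out large coefficients we adapt an expansion argument of Berinde et al.~\cite{BGIKS08}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:overlap} introduces the overlap.
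Section~\ref{sec:alg} gives the algorithm and its guarantees.
Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:ext} treats other settings.
The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and denote the standard unit vectors by $e_i$.
The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix.
For a matrix $M$, let $\norm{M}_{\rm abs}$ be the spectral norm of the matrix $(\abs{M_{ij}})_{ij}$.
Since the spectral norm is monotone on nonnegative matrices, $\norm{\cdot}_{\rm abs}$ is a submultiplicative norm, and $\norm{M}\le\norm{M}_{\rm abs}$.
The \emph{coherence} of a matrix with unit columns is the largest absolute inner product of two distinct columns.

\subsection{Two classical inequalities}
We use the following results without proof.

\begin{lemma}[Markov's inequality; see~\cite{Riv90}]\label{lem:markov}
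Every real polynomial $g$ of degree at most $D$ satisfies $\abs{g'(0)}\le4D^2\max_{0\le q\le1/2}\abs{g(q)}$.
\end{lemma}

A \emph{line in direction $p$} in $[N]^n$ is a set of $N$ points that agree outside the $p$th coordinate.

\begin{lemma}[Loomis and Whitney~\cite{LW49}]\label{lem:lw}
If a nonempty set $F\subseteq[N]^n$ meets $l_p$ lines in direction $p$, then $\prod_{p=1}^n l_p\ge\abs{F}^{n-1}$.
By the AM--GM inequality, $F$ therefore meets at least $n\abs{F}^{1-1/n}$ lines in total.
\end{lemma}

\section{References with bounded overlap}\label{sec:overlap}
The $i$th row of $W$ records how the $i$th atom is used across the data.
Our bounds depend on how far these rows are from being orthogonal.

\begin{definition}[overlap]
Let $\bar W$ be obtained from $W\ne0$ by deleting its zero rows and scaling the other rows to unit length.
The \emph{overlap} of $W$ is $\omega(W)=\norm{\bar W}^2$.
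\end{definition}

\begin{example}[clustering and PCA]
If $s=1$, the rows of $W$ have disjoint supports.
If $s=k$ and $A$ consists of top left singular vectors of $Y$, the rows of $W=A^\top Y$ are orthogonal.
In both cases $\omega(W)=1$.
\end{example}

\begin{example}[uncorrelated coefficients]
Let the columns of $W$ be independent copies of a random vector $w$ such that $\E[ww^\top]$ is diagonal and positive definite.
This holds for the usual models with independent symmetric signs, whatever the distribution of the supports.
Then $\omega(W)\to1$ almost surely as $T\to\infty$.
\end{example}

\begin{example}[nonnegative coefficients]
If the columns of $W$ are the indicator vectors of all $s$-subsets of $[k]$, then $\bar W\bar W^\top$ is nonnegative and its row sums equal $s$.
Hence $\omega(W)=s$.
\end{example}

\begin{proposition}\label{prop:overlap}
Every $(k,s)$-reference satisfies $1\le\omega(W)\le\norm{\bar W}_{\rm abs}^2\le s$.
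\end{proposition}

The proof is in Appendix~\ref{app:alg}.
It follows that $\omega=s$ is a valid choice in all the results of the next section.

\section{Algorithm}\label{sec:alg}
\subsection{Sampled OMP}
Algorithm~\ref{alg} describes the method.
It uses no information about the reference, so its guarantee holds for all references at once.

\begin{algorithm}
\caption{\SOMP}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\tau_1,\dots,\tau_{k'}\in[T]$ independently with probabilities $p_\tau=\norm{y_\tau}^2/\norm{Y}_F^2$.
\STATE Set $X\gets\{\tau_1,\dots,\tau_{k'}\}$.
\FOR{$t=1,\dots,T$}
  \STATE Set $Z_t\gets\varnothing$.
  \FOR{$j=1,\dots,\min\{s',\abs{X}\}$}
    \STATE Let $r$ be the component of $y_t$ orthogonal to the span of $\{y_\tau:\tau\in Z_t\}$.
    \STATE Add to $Z_t$ an index $\tau\in X\setminus Z_t$ that maximizes $\abs{\ip{r,y_\tau}}/\norm{y_\tau}$.
  \ENDFOR
\ENDFOR
\STATE \textbf{return} $X$ and $Z_1,\dots,Z_T$.
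\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $(A,W)$ be a $(k,s)$-reference for arbitrary data $Y$, and let $\omega(W)\le\omega\le s$.
For every integer $D\ge1$ and every $\theta\in[0,1]$, the output of \SOMP{} satisfies
\[
\E\sum_{t=1}^T f_t(Z_t)\ \ge\ \theta\left(u(A,W)-\frac{3\omega}{D^2}\norm{W}_F^2\right)
-\theta^2\left(\frac{20k}{k'}\min\left\{1,\frac{D^2}{\omega}\right\}+\frac{4}{s'}\left(\frac{6s}{\omega}\right)^{2D}\right)\norm{Y}_F^2 .
\]
\end{theorem}

The idea is to write $Y\approx YK$ and then to estimate $YK$ from the sample.
The obvious choice of $K$ is the projection onto the row space of $W$.
Its rank is at most $k$, which controls the number of samples, but we have no control over the $\ell^1$-norms of its columns, which determine the sparsity.
We use instead a polynomial of degree $D$ in $\bar W^\top\bar W$.
This keeps the rank at most $k$.
Each additional degree multiplies $\norm{K}_{\rm abs}$ by a bounded factor, while the error decreases as $1/D^2$.
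The proof is in Appendix~\ref{app:alg}.

\subsection{Additive error and approximation ratio}
Setting $\theta=1$ and making each of the three error terms at most $\eps\norm{Y}_F^2/3$ gives the following.

\begin{corollary}\label{cor:add}
In the setting of Theorem~\ref{thm:alg}, suppose that $\norm{W}_F^2\le\Lambda\norm{Y}_F^2$.
Let $\eps\in(0,1)$ and $D=\lceil3\sqrt{\omega\Lambda/\eps}\,\rceil$.
If $k'\ge60k/\eps$ and $s'\ge(12/\eps)(6s/\omega)^{2D}$, then
\[
    \E\sum_{t=1}^T f_t(Z_t)\ge u(A,W)-\eps\norm{Y}_F^2 .
\]
\end{corollary}

With $\omega=s$ this is the bound in Table~\ref{tab}.
With $\omega$, $\Lambda$, and $\eps$ fixed, the sparsity is polynomial in $s$.
For smaller budgets we obtain a multiplicative guarantee that needs no extra atoms.

\begin{corollary}\label{cor:ratio}
In the setting of Theorem~\ref{thm:alg}, suppose that $u(A,W)\ge m\norm{W}_F^2$ and $u(A,W)\ge v\norm{Y}_F^2$ for some $m,v\in(0,1]$.
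If $k'\ge k$ and $s'\ge(\omega/36)(6s/\omega)^{2D}$, then
\[
    \E\sum_{t=1}^T f_t(Z_t)\ge10^{-5}\,m^2v\,\min\left\{1,\frac{D^2}{\omega}\right\}u(A,W).
\]
In particular, for $k'=k$ and $s'=cs$ with $c\ge1$, the ratio is $\Omega(m^2v\min\{1,\log^2(2c)/s\})$.
\end{corollary}

\begin{remark}
The hypotheses on $W$ follow from the usual restricted eigenvalue assumption.
Suppose that every $s$ columns of $A$ have smallest singular value at least $\sqrt m$, and that $W$ consists of least-squares coefficients on its supports.
Then $\norm{Y}_F^2\ge u(A,W)=\norm{AW}_F^2\ge m\norm{W}_F^2$, so $\Lambda=1/m$ is valid.
No assumption is made on the ground set, which may contain nearly parallel points.
\end{remark}

\subsection{Complexity}
The dictionary is obtained in $O(dT+k'\log T)$ time.
If we maintain an orthonormal basis of the current span, each OMP step takes $O(dk')$ time.
Thus encoding takes $O(dk'T\min\{s',k'\})$ time, which is polynomial in $d$, $k'$, and $T$ for every value of $s'$.

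\section{Lower bounds}\label{sec:lower}
The bounds in this section apply to every set $X$, so they need no complexity assumption.
They allow arbitrary real coefficients.
The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $s,c,C$ be positive integers, let $D=\lceil\log_2(2c)\rceil$, and assume $s\ge50D^2$.
There exist $k$ and a $(k,s)$-sparse matrix $Y=AW$ with columns of equal length such that
\[
    h_{cs}(X)\le\frac{50D^2}{s}\norm{Y}_F^2\qquad\text{whenever }\abs{X}\le Ck .
\]
Moreover, with $\eta=4D^2/s$, we have $A^\top A\succeq I/(1+\eta)$, and $A$ has coherence at most $\eta/(s-1)$.
\end{theorem}

By Gershgorin's theorem, the Gram matrix of any $2s$ atoms of this dictionary has all its eigenvalues in $[1-\eta,1+3\eta]$.
Hence the restricted condition numbers used in~\cite{DK11,FS18} are $1+O(\eta)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:ratio} with $m=v=1$ bounds $\rho_C(s,c)$ from below.
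For the other direction, note that $D=\lceil\log_2(2c)\rceil\le2\log_2(2c)$.
If $s\ge50D^2$, we apply Theorem~\ref{thm:lower}.
Otherwise $\rho_C(s,c)\le1\le50\min\{1,D^2/s\}$.
\end{proof}

An instance that forces exponential sparsity must be exponentially large.
The next theorem shows that instances of polynomial size already rule out every fixed polynomial.

\begin{theorem}\label{thm:lower-overlap}
Fix integers $D\ge1$ and $n\ge17D^2$.
For every sufficiently large multiple $s$ of $n$, there is a $(k,s)$-sparse matrix $Y=AW$ with $\omega(W)\le n$ and $k,d,T\le s^{O(n)}$ such that
\[
    h_{s^D}(X)\le\frac{17D^2}{n}\norm{Y}_F^2\qquad\text{whenever }\abs{X}\le k^{1+1/(2n)} .
\]
\end{theorem}

For $D\ge2$ this is also tight up to an absolute constant.
Indeed, since $n\ge6$, we have $s^D\ge(n/36)(6s/n)^{2\lfloor D/2\rfloor}$.
Corollary~\ref{cor:ratio} with $\omega=n$ and degree $\lfloor D/2\rfloor$ then gives ratio $\Omega(D^2/n)$ on every $(k,s)$-sparse matrix of overlap at most $n$.

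We sketch the construction for Theorem~\ref{thm:lower}.
The data are indexed by the grid $[N]^s$, there is one atom for each line, and a data point is proportional to the sum of the atoms of its $s$ lines.
If the atoms were orthonormal, we could reconstruct a point by averaging other points along each of its lines and adding the $s$ averages.
We perturb the atoms so that, for each set $S$ of directions, the corresponding lines through a point share a small component.
Adding the averages now counts this component $\abs{S}$ times.
Correcting the count is an approximate inclusion--exclusion problem, and its coefficients must have total size $2^{\Omega(\sqrt s)}$.
Finally, an isoperimetric inequality shows that a sparse combination with such large coefficients has a large norm.

\begin{remark}\label{rem:atoms}
The number of atoms in Corollary~\ref{cor:add} is optimal as well, by an example of the kind used for column subset selection~\cite{DV06}.
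Take orthonormal vectors $e_i,e_{ij}$ and data $y_{ij}=(e_i+e_{ij})/\sqrt2$ for $i\in[k]$ and $j\in[N]$.
The atoms $e_i$ give a $(k,1)$-reference of utility $T/2$.
If $c_i$ points of the $i$th group are selected, each other point of that group has utility at most $c_i/(2+2c_i)$.
By concavity, $h_{s'}(X)/T\le\frac12-\frac{k}{2(k+k')}+\frac{k'}{T}$.
Letting $N\to\infty$ shows that $k'\ge k(1/(2\eps)-1)$ is necessary.
\end{remark}

\section{Extensions to other settings}\label{sec:ext}
\paragraph{Average sparsity}
Consider data of equal length and the average sparsity constraint~\cite{CK11,FS18}, under which $W$ has at most $sT$ nonzero entries in total.
At most $\eps T$ columns have more than $s/\eps$ nonzero entries, and setting them to zero costs at most $\eps\norm{Y}_F^2$.
Hence Corollary~\ref{cor:add} applies with $\lfloor s/\eps\rfloor$ in place of $s$ and error $2\eps\norm{Y}_F^2$.
Conversely, if the selected supports satisfy $\sum_t\abs{Z_t}\le csT$, then at most $T/s$ of them are larger than $cs^2$.
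Theorem~\ref{thm:lower} with $cs$ in place of $c$ bounds the ratio by $O(\log^2(2cs)/s)$.
The threshold is therefore $2^{\Theta(\sqrt s)}$ under average sparsity too.

\paragraph{Composite atoms}
Suppose that each atom may be a linear combination of $L$ data points.
A solution with $Ck$ such atoms and sparsity $cs$ yields a selection with $LCk$ atoms and sparsity $Lcs$.
Hence its worst-case ratio is $O(\log^2(2Lc)/s)$.
In particular, suppose that atoms are built in $R$ rounds, and that each new vector combines $s^{O(1)}$ data points or vectors from earlier rounds.
Then $L=s^{O(R)}$, so a constant ratio at polynomial sparsity requires $R=\Omega(\sqrt s/\log s)$.

\paragraph{Stochastic streams}
Let the data arrive independently from a finitely supported distribution on the unit sphere.
Form $Y$ by scaling each point of the support by the square root of its probability.
Then the first $k'$ arrivals are distributed exactly as the sample in Algorithm~\ref{alg}.
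Thus Corollaries~\ref{cor:add} and~\ref{cor:ratio} bound the expected utility of keeping these $k'$ points, on every later arrival, against a reference for the whole distribution.

\paragraph{Open problems}
We have not shown that the dependence on $\Lambda$ and $\eps$ in the exponent of Corollary~\ref{cor:add} is optimal.
We also do not know whether $k^2$ selected points always suffice at polynomial sparsity.

\appendix

\section{Miscellaneous facts}
The first lemma is due to Barron et al.~\cite{BCDD08}.
We include its short proof.

\begin{lemma}\label{lem:omp}
Let $\tilde y=\sum_{\tau\in X}x_\tau y_\tau$ and $L\ge\sum_{\tau\in X}\abs{x_\tau}\norm{y_\tau}$.
Then the support $Z_t$ computed by Algorithm~\ref{alg} satisfies
$\norm{y_t}^2-f_t(Z_t)\le\norm{y_t-\tilde y}^2+4L^2/s'$.
\end{lemma}
\begin{proof}
The claim is clear if $Z_t=X$ or $L=0$.
Otherwise OMP makes $s'$ steps.
Let $r_j$ be the residual after $j$ steps, and let $\delta_j=\norm{r_j}^2-\norm{y_t-\tilde y}^2$.
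This sequence is nonincreasing, so we may assume that all its terms are positive.
Since $\ip{r_j,y_t}=\norm{r_j}^2$,
\[
    \ip{r_j,\tilde y}=\norm{r_j}^2-\ip{r_j,y_t-\tilde y}\ge\delta_j/2 .
\]
Hence some $\tau\in X$ has $\abs{\ip{r_j,y_\tau}}/\norm{y_\tau}\ge\delta_j/(2L)$.
Such a $\tau$ has not been chosen yet, so
$\delta_j-\delta_{j+1}\ge\delta_j^2/(4L^2)\ge\delta_j\delta_{j+1}/(4L^2)$.
Thus $1/\delta_{j+1}\ge1/\delta_j+1/(4L^2)$, and $\delta_{s'}\le4L^2/s'$.
\end{proof}

\begin{lemma}\label{lem:poly}
For every integer $D\ge1$, there is a polynomial $g(x)=\sum_{i=1}^Dg_ix^i$ with $\sum_i\abs{g_i}\le6^D$ such that, for all $x\in[0,1]$,
\[
    g(x)^2\le4\min\{1,D^2x\}\qquad\text{and}\qquad(1-g(x))^2\le\frac1{1+D^2x/3}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf T_j$ be the $j$th Chebyshev polynomial, $Q_j(x)=\mathsf T_j(1-2x)$, and $J=2D+1$.
Define
\[
    g=\frac1J\sum_{j=-D}^D(1-Q_{\abs j}).
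\]
Since $Q_j(0)=1$, we have $g(0)=0$.
All roots of $Q_j$ are positive, so its coefficients alternate in sign.
Their absolute values sum to $Q_j(-1)=\mathsf T_j(3)\le(3+2\sqrt2)^j\le6^j$.
This proves the bound on the coefficients of $g$.

Write $x=\sin^2\phi$ with $0<\phi\le\pi/2$, the case $x=0$ being trivial.
Then $Q_{\abs j}(x)=\cos2j\phi$, and $1-\cos2j\phi=2\sin^2j\phi$ lies between $0$ and $2\min\{1,D^2x\}$.
This gives the first inequality.

Summing the cosines gives $1-g(x)=\sin(J\phi)/(J\sin\phi)$.
If this is zero, the second inequality is clear.
Otherwise we use the identity $J^2\csc^2J\phi=\sum_{j=0}^{J-1}\csc^2(\phi+j\pi/J)$.
It follows by differentiating twice the logarithm of $\abs{\sin J\phi}=2^{J-1}\prod_{j=0}^{J-1}\abs{\sin(\phi+j\pi/J)}$.
We obtain
\[
    \frac1{(1-g(x))^2}=1+x\sum_{j=1}^{J-1}\csc^2(\phi+j\pi/J).
\]
The $J$ angles $\phi+j\pi/J$ are equally spaced modulo $\pi$, so at least two of them are within $\pi/J$ of a multiple of $\pi$.
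One of these two has $j\ne0$.
Hence the last sum is at least $J^2/\pi^2\ge D^2/3$.
\end{proof}

\section{Proofs for \SOMP}\label{app:alg}
\subsection{Proof of Proposition~\ref{prop:overlap}}
The first inequality holds because $\bar W$ has a row of unit length, and the second because $\norm{\bar W}\le\norm{\bar W}_{\rm abs}$.
Each column of $\bar W$ has at most $s$ nonzero entries.
Thus, for every vector $x$, the Cauchy--Schwarz inequality gives
\[
    \sum_t\Big(\sum_i\abs{\bar W_{it}}x_i\Big)^2\le s\sum_t\sum_i\bar W_{it}^2x_i^2=s\norm{x}^2,
\]
which is the third inequality.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}
First we express the data in terms of all the data points.

\begin{lemma}\label{lem:kernel}
In the setting of Theorem~\ref{thm:alg}, there is a matrix $K\in\R^{T\times T}$ such that
\begin{align}
    \norm{Y-YK}_F^2&\le\norm{Y-AW}_F^2+\frac{3\omega}{D^2}\norm{W}_F^2,\label{eq:bias}\\
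    \norm{K}_F^2&\le4k\min\{1,D^2/\omega\},\label{eq:frob}\\
    \norm{K}_{\rm abs}&\le(6s/\omega)^D.\label{eq:abs}
\end{align}
\end{lemma}
\begin{proof}
Let $U=\bar W/\sqrt\omega$ and $P=U^\top U$.
Then $0\preceq P\preceq I$, the rank of $P$ is at most $k$, and $\tr P\le k/\omega$.
By Proposition~\ref{prop:overlap}, $\norm{P}_{\rm abs}\le s/\omega$.
Let $K=g(P)$, where $g$ is the polynomial of Lemma~\ref{lem:poly}.

Summing $g(x)^2\le4\min\{1,D^2x\}$ over the eigenvalues of $P$ gives~\eqref{eq:frob}.
Since $s/\omega\ge1$, we have $\norm{K}_{\rm abs}\le\sum_i\abs{g_i}(s/\omega)^i\le(6s/\omega)^D$, which is~\eqref{eq:abs}.

For~\eqref{eq:bias}, put $\kappa=D^2/3$.
Lemma~\ref{lem:poly} gives $(I-K)^2\preceq(I+\kappa P)^{-1}$.
Therefore
\[
    \norm{Y-YK}_F^2\le\tr\big(Y(I+\kappa U^\top U)^{-1}Y^\top\big)
    =\min_B\Big\{\norm{Y-BU}_F^2+\frac1\kappa\norm{B}_F^2\Big\},
\]
where the equality is the formula for the optimal value of ridge regression, applied to each row of $Y$.
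Choose the column of $B$ for a nonzero row $W_{i\cdot}$ to be $\sqrt\omega\,\norm{W_{i\cdot}}$ times the $i$th column of $A$.
Then $BU=AW$ and $\norm{B}_F^2=\omega\norm{W}_F^2$, and~\eqref{eq:bias} follows.
\end{proof}

Next we pass from all the data points to the sample.

\begin{lemma}\label{lem:sample}
For every fixed $K\in\R^{T\times T}$, the output of Algorithm~\ref{alg} satisfies
\[
    \norm{Y}_F^2-\E\sum_tf_t(Z_t)\le\norm{Y-YK}_F^2+\left(\frac{5\norm{K}_F^2}{k'}+\frac{4\norm{K}_{\rm abs}^2}{s'}\right)\norm{Y}_F^2 .
\]
\end{lemma}
\begin{proof}
For each $t$, define
\[
    \tilde y_t=\frac1{k'}\sum_{j=1}^{k'}\frac{K_{\tau_jt}}{p_{\tau_j}}\,y_{\tau_j},
    \qquad
    L_t=\frac1{k'}\sum_{j=1}^{k'}\frac{\abs{K_{\tau_jt}}}{p_{\tau_j}}\norm{y_{\tau_j}}.
\]
Then $\E\tilde y_t=YKe_t$ and $\E L_t=\sum_\tau\abs{K_{\tau t}}\norm{y_\tau}$.
Both $\tilde y_t$ and $L_t$ are averages of $k'$ independent terms whose second moment is
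$\sum_\tau K_{\tau t}^2\norm{y_\tau}^2/p_\tau=\norm{Ke_t}^2\norm{Y}_F^2$.
Also, $\sum_t(\E L_t)^2\le\norm{K}_{\rm abs}^2\norm{Y}_F^2$.
Hence
\begin{align*}
    \E\sum_t\norm{y_t-\tilde y_t}^2&\le\norm{Y-YK}_F^2+\frac{\norm{K}_F^2}{k'}\norm{Y}_F^2,\\
    \E\sum_tL_t^2&\le\left(\norm{K}_{\rm abs}^2+\frac{\norm{K}_F^2}{k'}\right)\norm{Y}_F^2 .
\end{align*}
Apply Lemma~\ref{lem:omp} to $\tilde y_t$ and $L_t$, sum over $t$, and use $1+4/s'\le5$.
\end{proof}

Let $K$ be the matrix of Lemma~\ref{lem:kernel}.
By convexity and~\eqref{eq:bias},
\[
    \norm{Y-\theta YK}_F^2\le(1-\theta)\norm{Y}_F^2+\theta\norm{Y-YK}_F^2
    \le\norm{Y}_F^2-\theta\Big(u(A,W)-\frac{3\omega}{D^2}\norm{W}_F^2\Big).
\]
Theorem~\ref{thm:alg} now follows from Lemma~\ref{lem:sample} applied to $\theta K$, together with~\eqref{eq:frob} and~\eqref{eq:abs}.\qed

\subsection{Proof of Corollary~\ref{cor:ratio}}
Let $u^*=u(A,W)$, $\delta=\min\{1,D^2/\omega\}$, and $\al\!\!\;$%
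\ignorespaces$\alpha=m\delta/6$.
We apply Theorem~\ref{thm:alg} to the reference $(A,\alpha W)$, which has the same overlap.
Since $u(A,\cdot)$ is concave and vanishes at zero,
\[
    u(A,\alpha W)-\frac{3\omega}{D^2}\norm{\alpha W}_F^2\ge\alpha u^*-\frac{3\alpha^2}{m\delta}u^*=\frac{m\delta}{12}u^* .
\]
By the assumptions on $k'$ and $s'$, the coefficient of $\theta^2\norm{Y}_F^2$ in the theorem is at most $20\delta+144/\omega\le164\delta$.
Taking $\theta=mv/3936$, we obtain
\[
    \E\sum_tf_t(Z_t)\ge\theta\delta\Big(\frac m{12}-\frac{164\,\theta}v\Big)u^*=\frac{m^2v\delta}{94464}\,u^* .
\]
For the last statement, take $\omega=s$ and $D=1+\lfloor\log_{36}c\rfloor$.
The condition on $s'$ becomes $c\ge36^{D-1}$, which holds, and $D\ge\log_2(2c)/7$.\qed

\section{Proofs for the lower bounds}\label{app:lower}
Both theorems come from one construction.
Fix integers $n\ge2$ and $D,r,N\ge1$, and set
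\[
    \eta=4D^2/n .
\]
Fix also unit vectors $\xi_1,\dots,\xi_N\in\R^r$ and a number $\mu\in(0,1]$ with two properties:
\begin{itemize}
\item $\abs{\ip{\xi_a,\xi_b}}\le\mu$ whenever $a\ne b$;
\item the rows of the matrix $[\xi_1,\dots,\xi_N]$ are nonzero and pairwise orthogonal.
\end{itemize}
Theorem~\ref{thm:lower} uses only the case $r=1$, $\xi_a=1$, and $\mu=1$.

\subsection{Weights of the perturbation}
\begin{lemma}\label{lem:nu}
There is a real function $\nu$ on the nonempty subsets $S\subseteq[n]$, depending only on $\abs S$, such that $\sum_S\abs{\nu(S)}\le\eta$ and, for every nonempty $\Delta\subseteq[n]$,
\begin{align*}
    \sum_{S\supseteq\Delta}\nu(S)&=\frac{\mathbf 1\{\abs\Delta=1\}}n&&\text{if }\abs\Delta\le D,\\
    \Big\lvert\sum_{S\supseteq\Delta}\nu(S)\Big\rvert&\le\eta\,2^{-\abs\Delta}&&\text{if }\abs\Delta>D .
\end{align*}
\end{lemma}
\begin{proof}
The convex hull of the points $\pm4D^2(q,q^2,\dots,q^D)$ with $q\in[0,1/2]$ is compact.
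It contains $e_1$, since a separating hyperplane would give a polynomial $g$ of degree at most $D$ with $g'(0)>4D^2\max_{[0,1/2]}\abs g$, contrary to Lemma~\ref{lem:markov}.
Hence there are finitely many $q_j\in[0,1/2]$ and $\lambda_j\in\R$ with
\[
    \sum_j\abs{\lambda_j}\le4D^2\qquad\text{and}\qquad\sum_j\lambda_jq_j^i=\mathbf 1\{i=1\}\quad(i\in[D]).
\]
Define $\nu(S)=\frac1n\sum_j\lambda_jq_j^{\abs S}(1-q_j)^{n-\abs S}$.
A random set that contains each element independently with probability $q$ contains $\Delta$ with probability $q^{\abs\Delta}$.
Therefore $\sum_S\abs{\nu(S)}\le\frac1n\sum_j\abs{\lambda_j}$ and $\sum_{S\supseteq\Delta}\nu(S)=\frac1n\sum_j\lambda_jq_j^{\abs\Delta}$.
All the claims follow.
\end{proof}

\subsection{The data and their dictionary}
The data points are indexed by $t\in[N]^n$, so $T=N^n$.
For a nonempty $S\subseteq[n]$, define the unit vector
\[
    \psi_S(t)=\bigotimes_{p=1}^n
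    \begin{cases}\xi_{t_p}\in\R^r&(p\in S),\\ e_{t_p}\in\R^N&(p\notin S),\end{cases}
\]
and let $H_S$ be the tensor product space that contains it.
Let $\Delta(t,\tau)=\{p:t_p\ne\tau_p\}$.
Then
\begin{equation}\label{eq:psi}
    \ip{\psi_S(t),\psi_S(\tau)}=\mathbf 1\{\Delta(t,\tau)\subseteq S\}\prod_{p\in\Delta(t,\tau)}\ip{\xi_{t_p},\xi_{\tau_p}} .
\end{equation}
The ambient space is the orthogonal direct sum of $H'=\bigoplus_{p}H_{\{p\}}$ and $H''=\bigoplus_{S\ne\varnothing}H_S$, where the two summands use separate copies of $H_{\{p\}}$.
Its dimension is at most $(n+2^n)\max\{N,r\}^n$.
Define
\[
    b_t=\frac1{\sqrt n}\big(\psi_{\{p\}}(t)\big)_p\in H',
    \qquad
    y_t=b_t\oplus\big(\sqrt{\abs{\nu(S)}}\,\psi_S(t)\big)_S .
\]
Every $y_t$ has squared length $1+\sum_S\abs{\nu(S)}$, which lies in $[1,1+\eta]$.

\begin{lemma}\label{lem:dict}
The matrix $Y$ is $(k,s)$-sparse with $s=nr$ and $k=sN^{n-1}$.
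Its factorization $Y=AW$ satisfies $\omega(W)\le n$ and $A^\top A\succeq I/(1+\eta)$, and $A$ has coherence at most $\eta/(n-1)$.
\end{lemma}
\begin{proof}
Let $\ell$ be a line in direction $p$, and let $i\in[r]$.
For $S\ni p$, let $\psi_S(\ell,i)$ be obtained from $\psi_S(t)$, for any $t\in\ell$, by replacing the $p$th factor with $e_i\in\R^r$.
By linearity in that factor, $\psi_S(t)=\sum_i\xi_{t_p}(i)\,\psi_S(\ell,i)$ for all $t\in\ell$.

Let $a_{\ell,i}$ be the vector with the following blocks.
In $H'$, block $p$ is $\psi_{\{p\}}(\ell,i)$.
In $H''$, each block $S\ni p$ is $\frac{\sqrt{n\abs{\nu(S)}}}{\abs S}\psi_S(\ell,i)$.
All other blocks are zero.
Write $\ell_p(t)$ for the line through $t$ in direction $p$.
Since block $S$ receives $\abs S$ equal contributions,
\begin{equation}\label{eq:factor}
    y_t=\frac1{\sqrt n}\sum_{p=1}^n\sum_{i=1}^r\xi_{t_p}(i)\,a_{\ell_p(t),i}.
\end{equation}
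A fraction $j/n$ of the sets of size $j$ contain $p$.
As $\nu(S)$ depends only on $\abs S$, all the vectors $a_{\ell,i}$ have the same squared length
\[
    \beta=1+n\sum_{S\ni p}\frac{\abs{\nu(S)}}{\abs S^2}=1+\sum_S\frac{\abs{\nu(S)}}{\abs S}\le\norm{y_t}^2\le1+\eta .
\]
Let $A$ have the $nrN^{n-1}$ columns $a_{\ell,i}/\sqrt\beta$, and read off $W$ from~\eqref{eq:factor}.
Each column of $W$ has at most $nr$ nonzero entries and squared length $\beta\le\norm{y_t}^2$.
Thus $Y$ is $(k,s)$-sparse.

Two rows of $W$ with the same direction are orthogonal.
Indeed, either their lines are disjoint, or they are multiples of two different rows of $[\xi_1,\dots,\xi_N]$ on the same line.
Hence $\bar W$ consists of $n$ blocks with orthonormal rows, and $\omega(W)\le n$.

The components of the vectors $a_{\ell,i}$ in $H'$ are distinct standard unit vectors, so $A^\top A\succeq I/\beta$.
Two different atoms on the same line are orthogonal.
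For atoms on different lines, there are distinct $p,p'$ such that only the blocks $S\supseteq\{p,p'\}$ contribute to the inner product.
If the directions differ, we take them as $p$ and $p'$.
Otherwise $p$ is the common direction and $p'$ is a coordinate in which the lines differ.
The absolute inner product is therefore at most
\[
    n\sum_{S\supseteq\{p,p'\}}\frac{\abs{\nu(S)}}{\abs S^2}
    =n\sum_S\frac{\abs S(\abs S-1)}{n(n-1)}\cdot\frac{\abs{\nu(S)}}{\abs S^2}\le\frac\eta{n-1}.\qedhere
\]
\end{proof}

\subsection{Utility of a selected dictionary}
Each data point is close to a vector that is almost orthogonal to all the other data points.

\begin{lemma}\label{lem:witness}
For every $t$, there is a vector $z_t$ such that $\norm{y_t-z_t}\le2\sqrt\eta$ and
$\abs{\ip{z_t,y_\tau}}\le\eta(\mu/2)^{D+1}$ for all $\tau\ne t$.
\end{lemma}
\begin{proof}
Let $z_t=b_t\oplus\big({-\sgn(\nu(S))}\sqrt{\abs{\nu(S)}}\,\psi_S(t)\big)_S$.
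Then $\norm{y_t-z_t}^2\le4\sum_S\abs{\nu(S)}\le4\eta$.
For $\Delta=\Delta(t,\tau)\ne\varnothing$, equation~\eqref{eq:psi} gives
\[
    \ip{z_t,y_\tau}=\Big(\frac{\mathbf 1\{\abs\Delta=1\}}n-\sum_{S\supseteq\Delta}\nu(S)\Big)\prod_{p\in\Delta}\ip{\xi_{t_p},\xi_{\tau_p}} .
\]
By Lemma~\ref{lem:nu}, this is zero if $\abs\Delta\le D$.
Otherwise its absolute value is at most $\eta(\mu/2)^{\abs\Delta}$.
\end{proof}

Large coefficients could amplify these small inner products.
The next lemma excludes this for sparse combinations.

\begin{lemma}\label{lem:l1}
Let $\gamma=(1+\mu)(s')^{-1/n}-\mu$.
If $x\in\R^T$ has at most $s'$ nonzero entries, then $\norm{Yx}\ge\gamma\norm{x}_1/\sqrt{s'}$.
\end{lemma}
\begin{proof}
For a line $\ell$ in direction $p$, let $\sigma_\ell=\sum_{\tau\in\ell}x_\tau\xi_{\tau_p}$.
At most $ns'$ of these vectors are nonzero.
Projecting onto $H'$ and using the Cauchy--Schwarz inequality, we get
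\begin{equation}\label{eq:cs}
    \norm{Yx}\ge\Big\lVert\sum_\tau x_\tau b_\tau\Big\rVert
    =\Big(\frac1n\sum_\ell\norm{\sigma_\ell}^2\Big)^{1/2}\ge\frac1{n\sqrt{s'}}\sum_\ell\norm{\sigma_\ell}.
\end{equation}
Take the inner product of $\sigma_\ell$ with the vector $\xi_{\tau_p}$ for which $\abs{x_\tau}$ is largest on $\ell$.
This shows that
\[
    \norm{\sigma_\ell}\ge(1+\mu)\max_{\tau\in\ell}\abs{x_\tau}-\mu\sum_{\tau\in\ell}\abs{x_\tau}.
\]
Let $F_a=\{\tau:\abs{x_\tau}>a\}$, so that $\abs{F_a}\le s'$ for $a\ge0$.
By Lemma~\ref{lem:lw},
\[
    \sum_\ell\max_{\tau\in\ell}\abs{x_\tau}
    =\int_0^\infty\abs{\{\ell:\ell\cap F_a\ne\varnothing\}}\,da
    \ge n(s')^{-1/n}\int_0^\infty\abs{F_a}\,da=n(s')^{-1/n}\norm{x}_1 .
\]
Every point lies on $n$ lines, and hence $\sum_\ell\norm{\sigma_\ell}\ge n\gamma\norm{x}_1$.
Substituting this into~\eqref{eq:cs} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:lower}
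If $\gamma>0$, then every $X\subseteq[N]^n$ satisfies
\[
    \frac{h_{s'}(X)}{\norm{Y}_F^2}\le\frac{\abs X}T+(2\sqrt\eta+\zeta)^2,
    \qquad\text{where }\ \zeta=\frac{\eta(\mu/2)^{D+1}\sqrt{s'}}\gamma .
\]
\end{proposition}
\begin{proof}
Let $t\notin X$ and $Z\subseteq X$ with $\abs Z\le s'$.
Let $Yx$ be any unit vector with $x$ supported on $Z$.
By Lemmas~\ref{lem:witness} and~\ref{lem:l1},
\[
    \abs{\ip{y_t,Yx}}\le\norm{y_t-z_t}+\eta(\mu/2)^{D+1}\norm{x}_1\le2\sqrt\eta+\zeta .
\]
Thus $f_t(Z)\le(2\sqrt\eta+\zeta)^2\le(2\sqrt\eta+\zeta)^2\norm{y_t}^2$.
For $t\in X$ we use $f_t(Z)\le\norm{y_t}^2$.
The claim follows because all the data points have the same length.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $n=s$, $r=1$, $\xi_a=1$, $\mu=1$, $N=Cs^2$, and $s'=cs$.
Lemma~\ref{lem:dict} gives the stated properties of $Y$ and $A$.
If $\abs X\le Ck$, then $\abs X/T\le Cs/N=1/s$.

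Since $s\ge50D^2$, we have $\log_2(cs)\le D+\log_2s\le s/50+s/8<s\log_2(4/3)$.
Hence $\gamma=2(cs)^{-1/s}-1\ge1/2$.
Using $\eta s=4D^2$ and $c\le2^{D-1}$, we obtain
\[
    \zeta^2\le\eta^24^{-D}cs\le\eta\cdot2D^22^{-D}\le\frac94\eta,
\]
because $D^22^{-D}\le9/8$ for every positive integer $D$.
By Proposition~\ref{prop:lower},
\[
    \frac{h_{cs}(X)}{\norm{Y}_F^2}\le\frac1s+\frac{49}4\eta=\frac{1+49D^2}s\le\frac{50D^2}s ,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower-overlap}}
Let $r=s/n$, and let $N$ be the power of two with $r^4\le N<2r^4$.
Choose $r$ distinct rows of an $N\times N$ Hadamard matrix uniformly at random, scale them by $1/\sqrt r$, and let $\xi_1,\dots,\xi_N$ be the resulting columns.
These are unit vectors, and the rows are orthogonal.

For $a\ne b$, the inner product $\ip{\xi_a,\xi_b}$ is the mean of $r$ values drawn without replacement from a balanced population of signs.
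By Hoeffding's inequality~\cite{Hoe63}, its absolute value exceeds $\mu$ with probability at most $2\exp(-r\mu^2/2)$.
For $\mu=2\sqrt{(\ln N)/r}$ this bound is $2/N^2$, and there are fewer than $N^2/2$ pairs.
Hence some choice of rows has coherence at most $\mu=O(\sqrt{(\log r)/r})$.

Apply the construction to these vectors, with $s'=s^D$.
By Lemma~\ref{lem:dict}, $Y$ is $(k,s)$-sparse with overlap at most $n$, and $k,d,T\le s^{O(n)}$.
Now let $r\to\infty$ with $n$ and $D$ fixed.
For large $r$ we have $k\le N^n$, so $\abs X\le k^{1+1/(2n)}$ implies
\[
    \frac{\abs X}T\le\frac sN\sqrt N\le\frac nr\to0 .
\]
Since $D/n\le1/17$, we also have $\gamma\ge s^{-1/17}-\mu\ge s^{-1/17}/2$ for large $r$.
Therefore
\[
    \zeta=O\big(\mu^{D+1}s^{D/2+1/17}\big)=O\big((\log r)^{(D+1)/2}\,r^{-1/2+1/17}\big)\to0 .
\]
Proposition~\ref{prop:lower} gives $h_{s^D}(X)/\norm{Y}_F^2\le4\eta+o(1)=16D^2/n+o(1)$, which is at most $17D^2/n$ for large $r$.\qed

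\end{document}
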